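# An Exact Invariance Principle for Convex Learning with Interval Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

In *regression with interval targets* (RIT), the learner sees an interval in place of each label. The *limiting method* trains a model by penalizing predictions that leave their intervals. Earlier analyses bound its error, and this paper identifies its finite-sample distribution. First, we prove that in convex learning with real-valued predictions and independent random losses, the law of the trained model depends only on the law of each loss's slope at each single prediction. Second, we apply this to *balanced* annotators, whose intervals contain the target and extend equally far, in law, on both sides. For them, the convex limiting method has exactly the law of support vector regression on the hidden labels with random tube widths. Third, we show that for Gaussian process targets, a kernel limiting method is exactly minimax over balanced annotators that have a given bound on the ambiguity degree and offsets independent of the target. For noiseless linear models, the limiting method is optimal up to constants when intervals may be shortened adversarially. Finally, for nonconvex models such as neural networks, and intervals of positive length, the invariance still holds for the expected number of strict local minimizers in every region.

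## 1. Introduction

Exact regression labels are often expensive, while a range of plausible values is cheap. Cheng et al. (2023) formalized this situation as RIT and proposed the limiting method. They argued that it is consistent when the target is realizable and the ambiguity degree is below one, and they bounded its excess surrogate risk. Their underlying question was how a model trained on intervals compares with one trained on the hidden labels. Consistency answers this only in the limit.

For convex learning, the question has an exact answer at every sample size. Consider two annotators looking at a 40-year-old person. The first tosses a coin and reports $[30,40]$ or $[40,50]$. The second tosses a coin and reports $[30,50]$ or the exact age. Suppose they label a whole training set in this way. The second supplies exact labels for half of the data, and the first supplies none. Nevertheless, the limiting method returns *the same distribution of models* from both, for every convex class, convex regularizer and set of instances.

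This follows from a principle that holds for arbitrary convex losses. Our contributions are as follows.

- **Invariance.** For independent convex losses of a real-valued prediction, the one-point laws of the slopes determine the law of the trained model (Theorem 4.1). The slope condition and the convexity of the regularizer are both necessary (Theorem 4.2).
- **Reduction to supervised learning.** For balanced annotators, including the model of Cheng et al., the convex limiting method equals a supervised method in law, without realizability (Corollary 4.3). For noiseless targets contained in their intervals, ambiguity degree $\lambda$ is never worse for exact recovery than deleting each label with probability $\lambda$ (Theorem 4.4).
- **Optimality.** We prove exact minimax optimality for Gaussian process targets and balanced annotators with target-independent offsets (Theorem 4.6). We also prove optimality up to constants for noiseless linear models with adversarially shortened intervals (Theorem 4.7).
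- **Nonconvex models.** For intervals of positive length, expected counts of strict local minimizers remain invariant (Theorem 4.8). We characterize the closed prediction sets for which the probability of fitting all intervals is invariant (Theorem 4.9).

## 2. Related Work

**Interval targets and partial labels.** The ambiguity degree comes from Cour et al. (2011). Liu & Dietterich (2014) used it to prove sample complexity bounds for finite label sets. Pukdee et al. (2025) extended the limiting loss to general projection losses and considered an ambiguity radius. For Lipschitz classes, they bounded the error by an irreducible term plus terms that decay as $n^{-1/2}$. For linear models with uniform noise and suitable random designs, Powell & Whitehouse (2016) and Yi & Neykov (2024) obtained errors of order $1/n$. These are error bounds under conditions on the class or the design. Our identity needs no complexity or design condition.

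**Distributions of M-estimators.** For a single parameter, the distribution function of a convex M-estimator can be read from the sign of the score (Huber, 1964). In several dimensions, exact density formulas also involve the Hessian (Skovgaard, 1990). We apply the one-parameter observation along a leave-one-out curve, a device familiar from high-dimensional asymptotics (El Karoui et al., 2013). We are not aware of an earlier statement of the resulting invariance.

**Random orientations.** The closest precedent is in percolation. Two vertices are joined by a directed path in a randomly oriented graph with the same probability that they are connected after each edge is deleted with probability $1/2$ (McDiarmid, 1981). Our replacement of one example at a time follows that argument, and the sufficiency half of Theorem 4.9 is a geometric version of it. The formula of Wendel (1962) for random half-spaces is a related exact result.

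## 3. Regression with Interval Targets

**Notations.** The instances are $x_1,\dots,x_n$ and the hidden targets are $y_1,\dots,y_n$. The learner observes nonempty closed intervals $S_i=[\underline y_i,\overline y_i]$, which may be unbounded or single points. Unless stated otherwise, we condition on all $(x_i,y_i)$ and assume that the intervals are then independent. We write $\overset d=$ for equality in law and "lsc" for lower semicontinuous.

An annotator is *truthful* if $y_i\in S_i$ always. Its *slacks* are the offsets $y_i-\underline y_i$ and $\overline y_i-y_i$. It is *balanced* if it is truthful and both slacks of example $i$ have the same law $\mu_i$. The two slacks may depend on each other arbitrarily.

**Ambiguity degree.** For $r\ge0$, let
$$\lambda(r)=\sup\big\{\Pr[y'\in S_i\mid x_i,y_i]:\ |y'-y_i|>r\big\},$$
where the supremum also runs over $i$ and the possible values of $(x_i,y_i)$. The ambiguity degree is $\lambda(0)$.

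### 3.1 Data Generation Process

Two balanced annotators serve as running examples.

- In the model of Cheng et al. (2023), $S_i$ is uniform among intervals of length at most $q$ that contain $y_i$. Here $\lambda(r)=(1-r/q)^2$ for $r\le q$.
- The *erasing annotator* reports $\mathbb R$ with probability $\lambda$ and $\{y_i\}$ otherwise. This is supervised learning with missing labels, and its ambiguity degree is $\lambda$.

### 3.2 Convex Learning and the Limiting Method

A model is an element $f$ of a separable Hilbert space $\mathcal H$, with predictions $f(x)=\langle f,\phi(x)\rangle$. A *regularizer* is an lsc convex function $\Omega:\mathcal H\to[0,\infty]$. Infinite values encode a convex hypothesis class. A *loss* is an lsc convex function $\ell:\mathbb R\to[0,\infty]$ that is not identically infinite. Its *slope* $\ell'(z)$ is the right derivative, set to $-\infty$ left of the domain and $+\infty$ right of it.

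Given random losses $\ell_1,\dots,\ell_n$, the objective is
$$J(f)=\Omega(f)+\sum_{i=1}^n\ell_i(f(x_i)).\tag{1}$$
The problem is *well posed* if $J$ almost surely attains a finite minimum. The trained model $\hat f$ is then the minimizer of least norm. This covers kernel machines, $\ell_1$ and nuclear norm regularization, and convex shape constraints.

The limiting method uses
$$\ell_i(z)=\rho(\underline y_i-z)+\rho(z-\overline y_i),\tag{2}$$
where $\rho$ is a loss that vanishes on $[-\infty,0]$. Cheng et al. take $\rho(t)=\max(t,0)$. The *hard* limiting method takes $\rho(t)=\infty$ for $t>0$, so it minimizes $\Omega$ subject to $f(x_i)\in S_i$ for all $i$.

## 4. Main Results

### 4.1 The Invariance Principle

A random loss is a whole random function, and the trained model depends on all the losses jointly. The following theorem shows that the dependence between slopes at different predictions has no effect on its law.

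**Theorem 4.1.** *Let $(\ell_i)_{i\le n}$ and $(\tilde\ell_i)_{i\le n}$ be two sequences of independent random losses such that*
$$\ell_i'(z)\overset d=\tilde\ell_i'(z)\qquad\text{for every }i\text{ and every single }z\in\mathbb R.\tag{3}$$
*For any instances and any regularizer for which both problems are well posed, the two trained models have the same law.*

Weakly supervised losses are usually designed to match a supervised loss in expectation, which gives the same population minimizer. Theorem 4.1 says that matching the slope in law gives the same distribution of models at every sample size. Neither hypothesis can be dropped.

**Theorem 4.2.**

*(a) If $\ell'(z)$ and $\tilde\ell'(z)$ have different laws for some $z$, then some problem with one example, $\mathcal H=\mathbb R$ and a quadratic regularizer gives trained models with different laws.*

*(b) Let $\mathcal H=\mathbb R^n$ with $f(x_i)=f_i$, and let $\Omega:\mathbb R^n\to[0,\infty]$ be lsc but not convex. Then there are independent losses satisfying (3) for which some coordinate of the minimizer is uniquely determined in both problems and has different laws in the two.*

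### 4.2 Reduction to Supervised Learning

At a fixed prediction, at most one endpoint contributes to the slope of (2). This gives the following corollary.

**Corollary 4.3.** *Assume that the problems being compared are well posed.*

*(a) The law of the limiting method depends on the annotator only through the separate laws of $\underline y_i$ and $\overline y_i$. The annotator need not be truthful.*

*(b) For a balanced annotator, the limiting method has the same law as the least-norm minimizer of*
$$\Omega(f)+\sum_{i=1}^n\rho\big(|f(x_i)-y_i|-\varepsilon_i\big),\qquad \varepsilon_i\sim\mu_i\text{ independently}.\tag{4}$$

With $\rho(t)=\max(t,0)$, Eq. (4) is support vector regression (Vapnik, 1995) on the *hidden labels*, with random tube widths. The labels may be arbitrary. Thus every distributional statement about (4), whether on test error, sparsity or bias, holds unchanged for the limiting method.

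Next, we determine the cost of ambiguity, without assuming balance.

**Theorem 4.4.** *Suppose that $y_i=f^\star(x_i)$, that $\Omega(f^\star)<\infty$, and that $\Omega$ has bounded sublevel sets. Let $\hat f$ be the hard limiting method with a truthful annotator. Fix $r\ge0$, and let $I$ contain each index independently with probability $1-\lambda(r)$. Then $I$ can be coupled with a model $\tilde f\overset d=\hat f$ such that*
$$\Omega(\tilde f)\le\Omega(f^\star),\qquad |\tilde f(x_i)-y_i|\le r\quad\text{for all }i\in I.$$
*For $r=0$, let $f_I$ be the least-norm minimizer of $\Omega$ subject to $f(x_i)=y_i$ for $i\in I$. Then*
$$\Pr[\hat f=f^\star]\ge\Pr[f_I=f^\star],$$
*with equality for the erasing annotator.*

Exact recovery theorems for convex programs with randomly sampled labels therefore transfer to intervals, with no loss beyond this subsampling. Examples include sparse recovery and matrix completion. We spell out one quantitative case.

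**Corollary 4.5.** *In Theorem 4.4, let $\mathcal H=\mathbb R^d$, let $\phi(x)=x$, and let the instances be independent standard Gaussian vectors. Let $w=\mathbb E\sup_h\langle g,h\rangle$, where $g$ is standard Gaussian and $h$ ranges over the unit vectors in the descent cone of $\Omega$ at $f^\star$. Let $t>0$ and let $m$ be an integer with $\sqrt{m-1}>w+t$. Then*
$$\|\hat f-f^\star\|\le\frac{r\sqrt m}{\sqrt{m-1}-w-t}$$
*with probability at least $1-e^{-t^2/2}-\Pr[\mathrm{Bin}(n,1-\lambda(r))<m]$.*

At $r=0$, about $w^2/(1-\lambda(0))$ intervals suffice for exact recovery. This matches the supervised phase transition of Amelunxen et al. (2014) under erasure.

In the model of Cheng et al., $1-\lambda(r)\ge r/q$ for $r\le q$. Take $m=\lceil4(w+t)^2\rceil+1$, $n\ge2m$ and $r=2qm/n$. The error is then at most $6qm/n$ with probability at least $1-e^{-t^2/2}-e^{-m/4}$.

### 4.3 Optimality of the Limiting Method

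We now ask whether any algorithm can do better when the annotator is unknown.

**Kernel models.** Let $f^\star$ be a centered Gaussian process. Let $y_i=f^\star(x_i)+\eta_i$ with independent $\eta_i\sim N(0,\nu^2)$ and $\nu\ge0$. We run the limiting method in the reproducing kernel Hilbert space of the process, with $\Omega(f)=\|f\|^2$ and $\rho(t)=\max(t,0)^2/\nu^2$. When $\nu=0$ we use the hard method.

Fix a test instance $x$. For $b\in\mathbb R^n$, put $\sigma(b)^2=\mathrm{Var}\big(f^\star(x)-\sum_ib_iy_i\big)$. For $I\subseteq\{1,\dots,n\}$, let $\sigma_I^2$ be the variance of $f^\star(x)$ given $(y_i)_{i\in I}$. Let $Z$ be an independent standard normal variable.

**Theorem 4.6.** *Consider balanced annotators whose slacks are independent of $(f^\star,\eta)$.*

*(a) The error $|\hat f(x)-f^\star(x)|$ is stochastically dominated by*
$$\inf_{b\in\mathbb R^n}\Big\{\sum_i|b_i|\varepsilon_i+\sigma(b)|Z|\Big\},$$
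*where the $\varepsilon_i\sim\mu_i$ are independent and $0\cdot\infty=0$.*

*(b) Let $\mathcal A_\lambda$ consist of these annotators with ambiguity degree at most $\lambda$. Let $I$ contain each index independently with probability $1-\lambda$. For every $t\ge0$,*
$$\sup_{\mathcal A_\lambda}\Pr\big[|\hat f(x)-f^\star(x)|>t\big]=\inf_{\hat y}\sup_{\mathcal A_\lambda}\Pr\big[|\hat y-f^\star(x)|>t\big]=\Pr\big[\sigma_I|Z|>t\big],$$
*where $\hat y$ ranges over all estimators.*

Part (b) is exact for every kernel, design, noise level and sample size. The method does not need to know $\lambda$.

**Linear models.** The model of Cheng et al. has $\lambda(0)=1$, so we also want optimality for general slack laws. Fix laws $\mu_1,\dots,\mu_n$. Call an annotator *$\mu$-precise* if it draws balanced intervals with these slack laws and may then shorten them, keeping each target inside. The shortening may depend on the target and on all intervals, as in semi-random models (Blum & Spencer, 1995). The reported intervals need not be independent.

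For independent $\varepsilon_i\sim\mu_i$, define
$$\omega=\sup\big\{h(x):\ h\in\mathcal H,\ |h(x_i)|\le\varepsilon_i\text{ for all }i\big\}.$$
This is the optimal recovery error for labels with known error bounds $\varepsilon_i$ (Micchelli & Rivlin, 1977).

**Theorem 4.7.** *Let $\mathcal H=\mathbb R^d$, $y_i=f^\star(x_i)$ and $t\ge0$. For every $f^\star$ and every $\mu$-precise annotator, any $\hat f$ that fits all intervals satisfies*
$$\Pr\big[|\hat f(x)-f^\star(x)|>t\big]\le2\Pr[\omega>t].$$
*Conversely, every estimator $\hat y$ satisfies*
$$\sup\Pr\big[|\hat y-f^\star(x)|>t/2\big]\ge\tfrac12\Pr[\omega>t],$$
*where the supremum is over $f^\star\in\mathbb R^d$ and $\mu$-precise annotators.*

### 4.4 Nonconvex Models

Theorem 4.2 rules out the full principle for nonconvex problems. For the limiting loss, part of it survives.

Let $\Theta\subseteq\mathbb R^d$ be closed. Let $\theta\mapsto f_\theta(x_i)$ and $\theta\mapsto\Omega(\theta)$ be arbitrary continuous real functions, and let $\rho$ be finite. Define $J(\theta)$ by (1) and (2). For a Borel set $E\subseteq\Theta\times\mathbb R$, let $N(E)$ count the strict local minimizers $\theta$ of $J$ with $(\theta,J(\theta))\in E$.

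**Theorem 4.8.** *Among annotators whose intervals have positive length almost surely, $\mathbb E N(E)\in[0,\infty]$ depends only on the separate laws of the endpoints.*

For example, take a neural network with weight decay under the model of Cheng et al. The interval objective and the supervised objective (4) have the same expected number of strict local minimizers in any range of objective value and test error.

Global properties need more structure. Let $A\subseteq\mathbb R^n$ be the set of prediction vectors of a class. Call $A$ *monotonically connected* if any two of its points are joined by a continuous path in $A$ that is monotone in each coordinate. Such sets appear in uniform approximation theory (Berens & Hetzelt, 1984). They include convex sets and their images under a continuous monotone link, such as a single ReLU unit.

**Theorem 4.9.** *If $A$ is $\sigma$-compact and monotonically connected, then $\Pr[A\cap\prod_iS_i\ne\emptyset]$ depends only on the separate laws of the endpoints. Conversely, every closed set with this invariance is monotonically connected.*

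The failure can be complete. Take $A=y+\{-t,t\}^n$ with $t=qn^{-3/4}$. Under the model of Cheng et al., the fitting probability is $(1-2t^2/q^2)^n$ for large $n$, which tends to $1$. For centered intervals with the same slack laws it is $(1-t/q)^{2n}$, which tends to $0$.

## 5. Conclusion

We proved that convex learning with real-valued predictions sees an independent random loss only through the one-point laws of its slope. For interval targets, this reduces the limiting method to supervised learning and yields two optimality theorems. For neural networks, our result concerns expected counts of local minimizers and does not determine which one gradient descent finds. It also remains open whether Theorem 4.7 extends to all symmetric convex classes.

## A. Proofs about the Invariance Principle

### A.1 Proof of Theorem 4.1

**Step 1: one Lipschitz loss.** Let $G:\mathcal H\to[0,\infty]$ be deterministic, lsc and not identically infinite, with $G-\tau\|\cdot\|^2$ convex for some $\tau>0$. Fix an instance $x$, and let $\ell$ be a random $M$-Lipschitz loss.

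For $s\in\mathbb R$, let $f_s$ minimize $G(f)+sf(x)$, and put $z(s)=f_s(x)$. These objects are deterministic. Adding the strong convexity inequalities at $f_s$ and $f_t$ gives
$$2\tau\|f_s-f_t\|^2\le(t-s)\big(z(s)-z(t)\big).$$
Hence $z$ is nonincreasing and $s\mapsto f_s$ is Lipschitz.

Let $K=\{s:s\in\partial\ell(z(s))\}$. Since $\ell$ is finite and continuous, the subdifferential sum rule applies. It shows that $K$ is nonempty and that, for every $s\in K$, $f_s$ is the unique minimizer of $G(f)+\ell(f(x))$. The set $K$ is closed and lies in $[-M,M]$. Let $\hat s=\max K$. We claim that
$$\hat s\ge s\iff\ell'(z(s))\ge s.\tag{5}$$

There are three cases.

- If $s\le\hat s$, then $z(s)\ge z(\hat s)$, so $\ell'(z(s))\ge\ell'(z(\hat s))\ge\hat s\ge s$.
- If $s>\hat s$ and $z(s)<z(\hat s)$, monotonicity of $\partial\ell$ gives $\ell'(z(s))\le\hat s<s$.
- If $s>\hat s$ and $z(s)=z(\hat s)$, then $\ell'(z(s))\ge s$ would place $s$ between two elements of $\partial\ell(z(s))$. This would give $s\in K$, contradicting maximality.

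This proves (5). Consequently, $\Pr[\hat s\ge s]=\Pr[\ell'(z(s))\ge s]$. The one-point slope laws therefore determine the law of $\hat s$, and hence that of the minimizer $f_{\hat s}$.

**Step 2: replacing the losses one at a time.** For a loss $\ell$, define
$$\ell^M(z)=\inf_t\{\ell(t)+M|z-t|\}.$$
This is an $M$-Lipschitz loss that increases to $\ell$ as $M\to\infty$. Its slope is $\ell'$ clipped to $[-M,M]$, so (3) is preserved.

Let $f_{\tau,M}$ minimize
$$J_{\tau,M}(f)=\Omega(f)+\tau\|f\|^2+\sum_i\ell_i^M(f(x_i)).$$
By strong convexity, this minimizer is continuous in the $M$-Lipschitz losses under locally uniform convergence, so it is measurable.

Realize the two loss sequences independently, and replace $\ell_i^M$ by $\tilde\ell_i^M$ for $i=1,\dots,n$ in turn. Conditionally on the other $n-1$ losses, Step 1 shows that each replacement preserves the law of the minimizer. Thus $f_{\tau,M}\overset d=\tilde f_{\tau,M}$.

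**Step 3: removing the approximations.** Fix a realization for which $J$ attains a finite minimum. The values $m_M=\min J_{\tau,M}$ increase to a limit $m\le\inf(J+\tau\|\cdot\|^2)<\infty$. For $M'>M$,
$$\tau\|f_{\tau,M'}-f_{\tau,M}\|^2\le J_{\tau,M}(f_{\tau,M'})-m_M\le m_{M'}-m_M.$$
So $f_{\tau,M}$ converges to some $f_\tau$. Lower semicontinuity gives $J_{\tau,M}(f_\tau)\le m$ for every $M$. Hence $f_\tau$ minimizes $J+\tau\|\cdot\|^2$.

Comparison with $\hat f$ gives $\|f_\tau\|\le\|\hat f\|$ and $J(f_\tau)\le J(\hat f)+\tau\|\hat f\|^2$. As $\tau\to0$, every weak limit point of $f_\tau$ minimizes $J$ and has norm at most $\|\hat f\|$, so it equals $\hat f$. Weak convergence together with the norm bound gives $f_\tau\to\hat f$ strongly.

The same limits hold for the second problem, and almost sure limits preserve equality in law. ∎

### A.2 Proof of Theorem 4.2

(a) Let the prediction be $f$ itself, and take $\Omega(f)=\frac12(f-z-s)^2$. Then $\hat f\le z$ if and only if $\ell'(z)\ge s$. For some real $s$, this event has different probabilities under the two losses.

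(b) For small $\tau>0$, the function $F=\Omega+2\tau\|\cdot\|^2$ is not convex. We first show that some tilt $F-\langle s,\cdot\rangle$ has two minimizers.

Since $F$ is lsc and grows superlinearly, its convex envelope $\bar F$ is lsc, and each finite value of $\bar F$ is attained by a finite convex combination of values of $F$ (Rockafellar & Wets, 1998, Corollary 3.47). Suppose every tilt has a unique minimizer. At a point $p$ in the relative interior of the domain of $\bar F$, choose $s\in\partial\bar F(p)$. Every point in the combination representing $\bar F(p)$ minimizes $F-\langle s,\cdot\rangle$. These points therefore all equal $p$, and $F(p)=\bar F(p)$. Approaching boundary points along segments and using lower semicontinuity gives $F=\bar F$ everywhere, a contradiction.

Choose a tilt with two minimizers, and let $m$ be its minimum. After relabeling, their first coordinates are $a<b$. Let $u_1,u_2$ be smooth functions rising from $0$ to $1$, whose derivatives have disjoint compact supports in $(a,b)$. For signs $\xi_1,\xi_2$, put
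$$p(t)=\frac{t-a}{b-a}+\xi_1u_1(t)+\xi_2u_2(t).$$
Take $\ell_j(t)=2\tau t^2-s_jt$ for $j\ge2$. Take
$$\ell_1(t)=2\tau t^2-s_1t+\tau(t-a)(b-t)+\gamma p(t)$$
on $[a,b]$, and $\ell_1=\infty$ elsewhere. For small $\gamma>0$ all these functions are convex. Adding constants makes them nonnegative, and we ignore those constants.

For $t\in[a,b]$,
$$\inf\{J(f):f_1=t\}\ge m+\tau(t-a)(b-t)+\gamma p(t),$$
with equality at $a$ and $b$. For small $\gamma$, the right side at any interior point exceeds its value at the nearer endpoint. Thus every minimizer has $f_1=b$ if $1+\xi_1+\xi_2<0$, and $f_1=a$ otherwise.

Let $\xi_1$ be uniform, and compare the choices $\xi_2=\xi_1$ and $\xi_2=-\xi_1$. At most one of $u_1',u_2'$ is nonzero at any point, so (3) holds. Yet $\Pr[f_1=b]$ is $1/2$ in the first problem and $0$ in the second. ∎

## B. Proofs about the Reduction to Supervised Learning

### B.1 Proof of Corollary 4.3

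Fix $z$. Let $\alpha\le0$ be the slope of $\rho(\underline y_i-\cdot)$ at $z$, and let $\beta\ge0$ be the slope of $\rho(\cdot-\overline y_i)$. We have $\alpha=0$ if $z\ge\underline y_i$, and $\beta=0$ if $z<\overline y_i$. So at most one of them is nonzero. For $s\ge0$ it follows that
$$\Pr[\ell_i'(z)>s]=\Pr[\beta>s],\qquad\Pr[\ell_i'(z)<-s]=\Pr[\alpha<-s].$$
Each right side depends on the law of one endpoint, so Theorem 4.1 gives (a).

For (b), the intervals $[y_i-\varepsilon_i,y_i+\varepsilon_i]$ have the same endpoint laws as the original intervals. Their limiting objective is (4). ∎

### B.2 Proof of Theorem 4.4

Let $Q_i^-$ and $Q_i^+$ be the quantile functions of the two slacks. For independent uniform variables $W_i$ on $(0,1)$, put
$$\tilde S_i=[y_i-Q_i^-(W_i),\ y_i+Q_i^+(W_i)].$$
Let $\tilde f$ be the hard limiting method on these intervals. Both problems are well posed, because $f^\star$ is feasible and $\Omega$ has bounded sublevel sets. Corollary 4.3(a) gives $\tilde f\overset d=\hat f$.

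For the upper slack,
$$\Pr[\overline y_i-y_i>r]=\lim_{t\downarrow r}\Pr[y_i+t\in S_i]\le\lambda(r),$$
and the same bound holds for the lower slack. Set $I=\{i:W_i\le1-\lambda(r)\}$. For $i\in I$, both quantiles are at most $r$, so $|\tilde f(x_i)-y_i|\le r$. Feasibility of $f^\star$ gives $\Omega(\tilde f)\le\Omega(f^\star)$.

When $r=0$, the feasible set for $\tilde f$ contains $f^\star$ and lies inside the feasible set for $f_I$. Hence $f_I=f^\star$ implies $\tilde f=f^\star$. For the erasing annotator, the two feasible sets coincide. ∎

### B.3 Proof of Corollary 4.5

We use Gordon's inequality (Gordon, 1988; Tropp, 2015). For an $m\times d$ standard Gaussian matrix $X$ and a cone of Gaussian width $w$, with probability at least $1-e^{-t^2/2}$,
$$\|Xh\|\ge(\sqrt{m-1}-w-t)\|h\|\quad\text{for all }h\text{ in the cone}.$$

The set $I$ from B.2 is independent of the instances. When $|I|\ge m$, form $X$ from its first $m$ indices. By Theorem 4.4, $h=\tilde f-f^\star$ lies in the descent cone and satisfies $\|Xh\|\le r\sqrt m$. This proves the bound for $\tilde f$, and hence for $\hat f$. ∎

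## C. Proofs of Optimality

### C.1 Proof of Theorem 4.6

Let $V$ be the span of $\phi(x),\phi(x_1),\dots,\phi(x_n)$. In $V\oplus\mathbb R^n$, define
$$a=(\phi(x),0),\qquad a_i=(\phi(x_i),\nu e_i).$$
For a standard Gaussian vector $g$ in this space, we may write $f^\star(x)=\langle g,a\rangle$ and $y_i=\langle g,a_i\rangle$.

Let $\hat\theta$ have least norm subject to $\langle\theta,a_i\rangle\in S_i$ for all $i$. This problem is feasible because $g$ satisfies the constraints. Minimizing out the $\mathbb R^n$ component gives exactly our limiting objective, so $\hat f(x)=\langle\hat\theta,a\rangle$.

Condition on $g$ and apply Corollary 4.3(b). The feasible set may be replaced by $g-P$, where
$$P=\{h:|\langle h,a_i\rangle|\le\varepsilon_i\text{ for all }i\}$$
and $\varepsilon$ is independent of $g$. Its least-norm point is $g-\Pi_Pg$, where $\Pi_P$ is the Euclidean projection. Therefore
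$$|\hat f(x)-f^\star(x)|\overset d=|\langle\Pi_Pg,a\rangle|.$$

(a) Condition on $\varepsilon$. For $b\in\mathbb R^n$, let $v=a-\sum_ib_ia_i$, so that $\|v\|=\sigma(b)$. Then
$$|\langle\Pi_Pg,a\rangle|\le\sum_i|b_i|\varepsilon_i+|\langle\Pi_Pg,v\rangle|.$$

The set $P$ is closed, convex and symmetric. Thus $g\mapsto\langle\Pi_Pg,v\rangle$ is $\sigma(b)$-Lipschitz and odd, so it has median zero. Gaussian isoperimetry (Borell, 1975) states that an $L$-Lipschitz function of $g$ exceeds its median by more than $Lu$ with probability at most $\Pr[Z>u]$. Apply this to both signs and take the infimum over $b$. For every $u\ge0$,
$$\Pr\big[|\langle\Pi_Pg,a\rangle|>B(u)\big]\le\Pr[|Z|>u],\qquad B(u)=\inf_b\Big\{\sum_i|b_i|\varepsilon_i+\sigma(b)u\Big\}.$$
Since $B$ is nondecreasing, the error is stochastically dominated by $B(|Z|)$. Averaging over $\varepsilon$ proves (a).

(b) As in B.2, we can couple $I$ with $\varepsilon$ so that $\varepsilon_i=0$ on $I$. Restricting to vectors $b$ supported on $I$ gives $B(u)\le\sigma_Iu$. This bounds the first expression by the third.

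The erasing annotator belongs to $\mathcal A_\lambda$. Given its output, $f^\star(x)$ is Gaussian with variance $\sigma_I^2$. Among intervals of length $2t$, the one centered at the mean has the largest probability. Every estimator therefore errs by more than $t$ with probability at least $\Pr[\sigma_I|Z|>t]$. This bounds the third expression by the second, which is at most the first. ∎

### C.2 Proof of Theorem 4.7

**Upper bound.** A model that fits the reported intervals also fits the intervals before shortening. If it has $f(x)>f^\star(x)+t$, then their product meets the convex, $\sigma$-compact set
$$A=\big\{(f(x_i))_{i\le n}:f(x)>f^\star(x)+t\big\}.$$
By Theorem 4.9, proved independently in D.2, this event has the same probability for the centered intervals $[y_i-\varepsilon_i,y_i+\varepsilon_i]$. That probability is $\Pr[\omega>t]$. The other sign is identical.

**Lower bound.** On $\{\omega>t\}$, let $h=h(\varepsilon)$ have least norm subject to
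$$|h(x_i)|\le\varepsilon_i\ \text{ for all }i,\qquad h(x)\ge\min\{(\omega+t)/2,\ t+1\}.$$
Elsewhere set $h=0$. Annotator $\pm$ reports the interval between $f^\star(x_i)$ and $f^\star(x_i)\pm h(x_i)$. Both annotators shorten the centered intervals, so both are $\mu$-precise.

Let $e_\pm(f,\varepsilon)$ be the conditional probability that $\hat y$ errs by more than $t/2$ under target $f$ and annotator $\pm$. The pairs $(f,+)$ and $(f+h,-)$ produce identical data. On $\{\omega>t\}$ we have $h(x)>t$, and so
$$e_+(f,\varepsilon)+e_-(f+h,\varepsilon)\ge\mathbb I[\omega>t].$$

Draw $f\sim N(0,R^2\mathrm{Id})$ independently of $\varepsilon$. The total variation distance between $(f,\varepsilon)$ and $(f+h,\varepsilon)$ is at most $\mathbb E\min(1,\|h\|/R)$, which tends to zero as $R\to\infty$. Hence
$$\mathbb Ee_+(f,\varepsilon)+\mathbb Ee_-(f,\varepsilon)\ge\Pr[\omega>t]-o(1).$$
Each term on the left is at most the supremum in the theorem. ∎

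## D. Proofs about Nonconvex Models

### D.1 Proof of Theorem 4.8

A function on $\Theta$ has at most countably many strict local minimizers, since each is the unique minimizer in some rational ball. By joint continuity, the pairs of intervals and strict local minimizers form a Borel set. The Lusin–Novikov theorem then makes the counts below measurable.

It suffices to replace one interval at a time. Condition on all the others, and write
$$J(\theta)=G(\theta)+\rho(\underline y-z(\theta))+\rho(z(\theta)-\overline y),$$
where $z(\theta)$ is the prediction at the remaining instance. Since $\underline y<\overline y$, the minimizers counted by $N(E)$ fall into three disjoint groups.

1. If $z(\theta)\le\underline y$, the last term vanishes near $\theta$. The size of this group is a function of $\underline y$ alone.
2. If $z(\theta)\ge\overline y$, the middle term vanishes near $\theta$. The size of this group is a function of $\overline y$ alone.
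3. If $\underline y<z(\theta)<\overline y$, then $J=G$ near $\theta$.

Let $T$ be the countable set of strict local minimizers of $G$ with $(\theta,G(\theta))\in E$. The expected size of the third group is
$$\sum_{\theta\in T}\Pr[\underline y<z(\theta)<\overline y]=\sum_{\theta\in T}\big(\Pr[\underline y<z(\theta)]-\Pr[\overline y\le z(\theta)]\big).$$
All three expectations are nonnegative and depend only on the separate endpoint laws. ∎

### D.2 Proof of Theorem 4.9

**Sufficiency.** The event is measurable because $A$ is $\sigma$-compact. Condition on all intervals except $S_i$, and let
$$T=\{a_i:\ a\in A,\ a_j\in S_j\text{ for all }j\ne i\}.$$
A coordinatewise monotone path stays in every box that contains its ends, so $T$ is an interval.

If $T$ is empty, the conditional fitting probability is zero. Otherwise, $S_i$ misses $T$ exactly when $\overline y_i$ lies below every point of $T$ or $\underline y_i$ lies above every point of $T$. These events are disjoint, and each involves one endpoint. Replacing the intervals one at a time proves invariance.

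**Necessity.** Take distinct $a,b\in A$. After exchanging them if needed, choose $i$ with $a_i<b_i$, and let $t=(a_i+b_i)/2$. For $j\ne i$, let $S_j$ be the fixed interval between $a_j$ and $b_j$.

One annotator chooses $S_i$ uniformly from $[a_i,t]$ and $[t,b_i]$. Another chooses it uniformly from $[a_i,b_i]$ and $\{t\}$. Their endpoint laws agree. The first always produces a box that meets $A$, so by invariance the second does too.

Thus some $c\in A$ lies coordinatewise between $a$ and $b$ and has $c_i=t$. In particular, $c\notin\{a,b\}$ and
$$\|a-c\|_1+\|c-b\|_1=\|a-b\|_1.$$
Menger's theorem (Menger, 1928) states that a complete metric space in which every two distinct points have such an intermediate point is geodesic. It applies to the closed set $A$ with the $\ell_1$ metric. A path from $a$ to $b$ of $\ell_1$ length $\|a-b\|_1$ is monotone in each coordinate, so $A$ is monotonically connected. ∎
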